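\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{procedure}{Procedure}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}

\begin{document}
\title{Exact Validity Thresholds for Sequential Robust Selection of the Best}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Robust selection of the best compares $k$ simulated alternatives by their worst mean over $m$ input distributions. The sequential procedure of Fan, Hong and Zhang has two tuning parameters: the error allowance $\beta$ of a pairwise comparison and the first-stage sample size $n_0$. We ask which choices keep its error probability below a target $\alpha$. For normal outputs and large, polynomially related $k$ and $m$, we prove a zero--one law for the worst-case error, with an explicit boundary. The recommended rule $\beta=\alpha/(km-1)$ is neither necessary nor sufficient. With independent unit-variance outputs and a long first stage, the larger allowance $\alpha/(k+m-2)$ works if $\log k/\log m<3-2\sqrt2$ and fails above this value. If $k\ge m$ and $n_0=O(\log km)$, the worst-case error under the recommended rule tends to one. We also disprove the claim that any $n_0\to\infty$ gives validity as $\alpha\to0$. Validity on every instance holds exactly when $n_0/\log(1/\alpha)\to\infty$. Uniform validity over normal instances, for every $k$ and $m$, holds exactly when $n_0/\log^2(1/\alpha)\to\infty$.
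\end{abstract}

\section{Introduction}

A simulation model needs an input distribution, and limited data often leave several candidates. \citet{FHZ} proposed to keep all $m$ candidates and to judge each of $k$ alternatives by its worst mean performance. They called this problem robust selection of the best (RSB). It involves $km$ \emph{systems}, one for each pairing of an alternative with an input distribution.

Their procedures rest on pairwise comparisons, each of which is allowed to err with probability $\beta$. For their two-stage procedure, the \emph{additive rule} $\beta=\alpha/(k+m-2)$ keeps the overall error below $\alpha$. Their sequential procedure, Procedure S, is much cheaper because it discards systems along the way. For Procedure S they argue that the \emph{multiplicative rule} $\beta=\alpha/(km-1)$ is necessary (their Remark 5). They also state that this rule is sufficient as $\alpha\to0$ whenever the first-stage sample size $n_0$ tends to infinity (their Theorem 2).

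In this paper we ask which pairs $(\beta,n_0)$ actually make Procedure S valid. The two parameters have to be studied together. The procedure compares $t$ statistics with a boundary designed for known variances, whose height is about $\sqrt c$ with $c=-2\log(2\beta)$. On the exponential scale, a $t$ statistic with $\nu$ degrees of freedom exceeds $\sqrt c$ with probability
\[
(1+c/\nu)^{-\nu/2}=\exp\{-c/2+c^2/(4\nu)-\cdots\}.
\]
A smaller allowance therefore requires a longer first stage. The minimax structure makes this important: an inferior alternative can win by losing just one system, its worst one.

\subsection{Main Contributions}

First, we find the boundary between validity and failure in large problems (Theorem \ref{thm:phase}). The worst-case error tends to zero on one side and to one on the other. We do this for arbitrary normal outputs and for independent unit-variance outputs. In the latter case, with a long first stage, the critical allowance is given to first order by
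\[
\log\frac1\beta=
\begin{cases}
\frac12\big(\sqrt{\log k}+\sqrt{\log m}\big)^2,& k\le m,\\
\log(km),& k\ge m.
\end{cases}
\]

Second, we show that Theorem 2 of \citet{FHZ} is false as stated, even for four independent normal systems. Its conclusion holds for every instance if and only if $n_0/\log(1/\alpha)\to\infty$ (Theorem \ref{thm:point}).

Third, we show that a guarantee that is uniform over normal instances requires $n_0/\log^2(1/\alpha)\to\infty$. At the critical scale we compute the factor by which variance estimation inflates the error (Theorem \ref{thm:uniform}).

Finally, we note that a known boundary for $t$ statistics repairs the procedure under normality, for every $n_0\ge2$.

\subsection{Related Literature}

Two streams of literature are relevant. The first concerns minimax selection. \citet{Gao} study budget allocation for RSB. \citet{LWH} show that a consistent fixed-budget procedure can concentrate its sampling on $k+m-1$ systems. \citet{GKK} and \citet{LNJ} treat the same problem as a bandit problem, with fixed confidence and fixed budget, respectively. These works do not address the error allowance of permanent eliminations based on estimated variances. To our knowledge, no lower bound on the error of Procedure S has been given.

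The second stream concerns sequential tests with estimated variances. The inner layer of Procedure S is the procedure of \citet{FHN}, whose boundary has the normal-mixture form of \citet{Robbins}. \citet{BKL} and \citet{WS} give sufficient conditions under which such boundaries are asymptotically valid after a burn-in. For a fixed sample size, \citet{FHY} study how many $t$ statistics can be calibrated simultaneously. The closest negative result is that of \citet{GJ}: without known restrictions on the tails, $O(\log(1/\alpha))$ samples cannot guarantee error $\alpha$. This already casts doubt on a distribution-free guarantee for Procedure S. It does not apply within the normal family, where all our lower bounds lie.

We borrow two techniques. Raising a conditional union bound to a power $\gamma\le1$ is due to \citet{Gallager}. Evaluating a crossing probability under a mixture of alternatives is standard in sequential analysis \citep{Siegmund}; we apply it to the scale-invariant martingale of \citet{Lai}, in the form given by \citet{WR}.

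Section \ref{sec:setup} describes the procedure. Section \ref{sec:large} treats large problems, Section \ref{sec:high} treats small $\alpha$, and Section \ref{sec:end} concludes. All proofs are in the Appendix.

\section{Sequential Robust Selection of the Best}\label{sec:setup}

Let $k,m\ge2$. System $a=(i,j)$ is alternative $i$ under input distribution $j$. It has output $X_a$ with mean $\mu_a$. Replications of the vector $(X_a)_a$ are independent and identically distributed, and we assume that no difference of two distinct systems is almost surely constant. Put $\mu_i^*=\max_j\mu_{ij}$. Given an indifference-zone parameter $\delta>0$, selecting $i^*$ is an \emph{error} if $\mu^*_{i^*}>\min_i\mu_i^*+\delta$.

\subsection{The Procedure}

After $n$ replications, let $\bar X_a(n)$ be the sample mean of $X_a$ and $S^2_{aa'}(n)$ the sample variance of $X_a-X_{a'}$. For $\beta\in(0,1/2)$, put $c=-2\log(2\beta)$ and
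\begin{equation}\label{eq:h}
q_c(t)=\Big(1+\frac1t\Big)\big[c+\log(1+t)\big],\qquad
\tau_{aa'}(n)=\frac n{S^2_{aa'}(n)},\qquad
h_{aa'}(n)=S_{aa'}(n)\sqrt{\frac{q_c(\tau_{aa'}(n))}{n}}.
\end{equation}
We say that $a$ \emph{leads} $a'$ at time $n$ if $\bar X_a(n)-\bar X_{a'}(n)\ge h_{aa'}(n)$. In this notation, the procedure of \citet{FHZ} reads as follows.

\begin{procedure}[Procedure S]
Take $n=n_0\ge2$ replications of every system, and repeat these steps.
\begin{enumerate}
\item \textit{Inner layer.} Remove every system that is led by a surviving system of the same alternative.
\item \textit{Outer layer.} Among the surviving systems, let $M_i$ be the largest sample mean in alternative $i$. Let $C_i$ be the largest $h_{aa'}(n)$ within alternative $i$, or zero if only one system is left. Let $D_{ii'}$ be the largest $h_{aa'}(n)$ between alternatives $i$ and $i'$. Remove alternative $i$ if $M_i-M_{i'}>C_i+D_{ii'}$ for some surviving $i'$.
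\item \textit{Stopping.} If one alternative is left, or if $C_i+D_{ii'}\le\delta$ for all surviving $i\ne i'$, select the survivor with the smallest $M_i$. Otherwise sample each surviving system once more and increase $n$ by one.
\end{enumerate}
\end{procedure}

With finite variances, $h_{aa'}(n)\to0$, so the procedure stops almost surely.

\subsection{Worst-Case Error}

Let $\cN$ be the class of jointly normal outputs, and let $\cI$ be the subclass with independent unit-variance systems. We write $e_\cN$ and $e_\cI$ for the supremum of the error probability over the class, over all means, and over all $\delta>0$. Both are functions of $(k,m,\beta,n_0)$. We include all $\delta$ because the freedom to take $\delta$ very small is a main attraction of the procedure.

Most of our lower bounds use the configuration
\begin{equation}\label{eq:hidden}
\mu_{1j}=0\quad(j\ge1),\qquad \mu_{i1}=2\delta\quad(i\ge2),\qquad \mu_{ij}=-2\delta\quad(i,j\ge2).
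\end{equation}
Only alternative 1 is acceptable here, but any rival looks better once its first system is gone. By contrast, in the slippage configuration tested by \citet{FHZ}, the systems of an alternative share one mean, so an inner-layer mistake does not change its worst-case mean.

\section{Error Allocation in Large Problems}\label{sec:large}

Put $L=\log(km)$. We let $L\to\infty$ with $(\log k)/L\to x\in(0,1)$ and
\begin{equation}\label{eq:regime}
\frac{\log(1/\beta)}L\to b\in(0,\infty),\qquad \frac{n_0}L\to\lambda\in[0,\infty],\qquad \log n_0=o(L).
\end{equation}
For fixed $\alpha$, the multiplicative rule has $b=1$ and the additive rule has $b=\max\{x,1-x\}$. For $\gamma\in[0,1]$, define
\[
\psi(\gamma,r)=\log(1+r)-(1-\gamma)\log\Big(1+\frac r{1+\gamma}\Big),\qquad
\Psi(\gamma)=\frac\lambda2\,\psi\Big(\gamma,\frac{2b}\lambda\Big).
\]
At the endpoints we take limits: $\Psi\equiv0$ if $\lambda=0$, and $\Psi(\gamma)=2b\gamma/(1+\gamma)$ if $\lambda=\infty$.

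\begin{theorem}\label{thm:phase}
In this regime, let
\[
\omega_\cI=\max_{0\le\gamma\le1}\frac{\Psi(\gamma)}{x+(1-x)\gamma},\qquad \omega_\cN=\Psi(1).
\]
For each $\mathcal C\in\{\cI,\cN\}$, we have $e_{\mathcal C}\to0$ if $\omega_{\mathcal C}>1$, and $e_{\mathcal C}\to1$ if $\omega_{\mathcal C}<1$.
\end{theorem}

The parameter $\gamma$ reflects the two layers. The likeliest false elimination involves unusual data at both the worst system and its challenger. There are about $km$ challengers but only $k$ worst systems. When $k$ is small, none of the worst systems is unusual enough, and the Bonferroni bound, which corresponds to $\gamma=1$, is loose. This gain is lost in $\cN$, where the challengers may carry almost all the variance.

\begin{corollary}\label{cor:rules}
Fix $\alpha$, and let $\varrho=x/(1-x)=\lim\log k/\log m$.
\begin{enumerate}[label=(\roman*)]
\item Let $\lambda=\infty$. Put $b^*=\frac12(\sqrt x+\sqrt{1-x})^2$ if $x\le1/2$, and $b^*=1$ otherwise. Then $e_\cI\to0$ if $b>b^*$, and $e_\cI\to1$ if $b<b^*$.
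\item Use the additive rule. If $\varrho<3-2\sqrt2$, then $e_\cI\to0$ for all sufficiently large $\lambda$. If $\varrho>3-2\sqrt2$, then $e_\cI\to1$ for every $\lambda$.
\item Use the multiplicative rule. If $\varrho\ge1$, then $e_\cI\to1$ for every finite $\lambda$. If $\varrho<1$, there is $\lambda^*\in(0,\infty)$ such that $e_\cI\to1$ for $\lambda<\lambda^*$ and $e_\cI\to0$ for $\lambda>\lambda^*$.
\end{enumerate}
\end{corollary}

\begin{remark}
A constant first stage, such as the value $n_0=10$ used by \citet{FHZ}, has $\lambda=0$. Its worst-case error tends to one under both rules, whatever the nominal level $\alpha$.
\end{remark}

\section{First-Stage Sample Size at High Confidence}\label{sec:high}

\subsection{Validity on Each Instance}

Theorem 2 of \citet{FHZ} concerns a fixed instance whose outputs have a finite moment generating function near the origin. It asserts that $\limsup_{\alpha\to0}\PP\{\text{error}\}/\alpha\le1$ whenever $n_0\to\infty$. The correct condition is stronger.

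\begin{theorem}\label{thm:point}
Fix $k,m\ge2$. Let $\beta=\alpha/(km-1)$ and $n_0=n_0(\alpha)$, and let $\alpha\to0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $n_0/\log(1/\alpha)\to\infty$. On every such instance, $\PP\{\text{error}\}=o(\alpha^p)$ for all $p>0$, and the procedure stops at $n_0$ with probability tending to one.
\item Otherwise, there are a fixed instance in $\cI$, with a fixed $\delta$ and a unique best alternative, and a number $p<1$ such that $\limsup\PP\{\text{error}\}/\alpha^p=\infty$. If $n_0=o(\log(1/\alpha))$, this holds for every $p>0$.
\end{enumerate}
\end{theorem}

So the claimed guarantee holds for every instance only when the first stage is so long that the sequential steps are asymptotically never used.

\begin{remark}
The original proof fails at its Lemma 1(ii), where the sample variance is replaced by the true variance. Consistency justifies this up to an error of $o(1)$ in the crossing probability, whereas $o(\beta)$ is needed.
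\end{remark}

\subsection{Uniform Validity}

A user does not know the instance, so a uniform guarantee is of more use. Let $\phi$ be the standard normal density, and define
\begin{equation}\label{eq:R}
J_\kappa(s)=2\int_0^{1/\sqrt s}\phi(y)\,e^{\kappa sy^2}\,dy,\qquad R(\kappa)=\sup_{s>0}J_\kappa(s),\qquad R(\infty)=\infty.
\end{equation}
As $s\downarrow0$, $J_\kappa(s)=1+\kappa s+o(s)$, and we set $J_\kappa(0)=1$. We have $R(0)=1$, $R(\kappa)>1$ for $\kappa>0$, and $R(\kappa)\to\infty$ as $\kappa\to\infty$.

\begin{theorem}\label{thm:uniform}
Fix $k,m\ge2$. If $\beta\to0$ and $\log^2(1/\beta)/n_0\to\kappa\in[0,\infty]$, then
\[
(k-1)(m-1)R(\kappa)\le\liminf\frac{e_\cN}\beta\le\limsup\frac{e_\cN}\beta\le(km-1)R(\kappa).
\]
For $\kappa<\infty$, the bound $e_\cN\le(km-1)\beta\,[R(\kappa)+o(1)]$ also holds when $k$ and $m$ vary with $\beta$.
\end{theorem}

The ratio of the two coefficients tends to one as $k$ and $m$ grow, so $R(\kappa)$ is the exact inflation factor for large $k$ and $m$.

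\begin{corollary}\label{cor:uniform}
Let $n_0=n_0(\alpha)$. Under the multiplicative rule, $\limsup_{\alpha\to0}e_\cN/\alpha\le1$ for every $k$ and $m$ if and only if $n_0/\log^2(1/\alpha)\to\infty$. Under the additive rule, this inequality fails for every choice of $n_0$ as soon as $(k-2)(m-2)>1$.
\end{corollary}

\subsection{A Finite-Sample Repair}

Under normality, the long first stage can be avoided by changing the boundary. Put $A_n=[(n+1)/\beta^2]^{1/n}$ and
\[
\tilde h_{aa'}(n)=S_{aa'}(n)\sqrt{\frac{(n-1)(A_n-1)}{n\,[1-A_n/(n+1)]}}\quad\text{if }A_n<n+1,
\]
with $\tilde h_{aa'}(n)=\infty$ otherwise. This is the half-width of a known confidence sequence \citep{Lai,WR}.

\begin{proposition}\label{prop:repair}
With $\tilde h$ in place of $h$ and $\beta=\alpha/(km-1)$, Procedure S satisfies $e_\cN\le\alpha$ for all $k,m,n_0\ge2$ and $\alpha\in(0,1)$.
\end{proposition}

\section{Concluding Remarks}\label{sec:end}

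The error allowance of Procedure S cannot be chosen by counting comparisons alone. It depends on the length of the first stage and, for independent unit-variance outputs, on the balance between alternatives and input distributions.

Three questions remain open. Theorem \ref{thm:phase} does not cover the boundary $\omega_{\mathcal C}=1$. Theorem \ref{thm:uniform} leaves a gap between the coefficients $(k-1)(m-1)$ and $km-1$. Our uniform results also assume normality, and skewed outputs may require a still longer first stage.

\appendix
\section{Preliminaries}

We generate an infinite sequence of replications for every system, whether or not the procedure uses them. We say that $a$ \emph{overtakes} $a'$ at time $n\ge n_0$ if
\[
[\bar X_a(n)-\mu_a]-[\bar X_{a'}(n)-\mu_{a'}]\ge h_{aa'}(n).
\]
This event depends only on the centered outputs, and not on the means or $\delta$. For normal outputs, equality has probability zero. Hence, if we fix the centered outputs and a finite horizon, then in configuration \eqref{eq:hidden} leading and overtaking coincide up to that horizon for all small enough $\delta$, almost surely.

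\begin{lemma}\label{lem:path}
\begin{enumerate}[label=(\roman*)]
\item Label the systems so that $\mu_{i1}=\mu_i^*$ and $\mu_1^*=\min_i\mu_i^*$. If no $(i,j)$ ever overtakes $(i,1)$, and $(1,1)$ never overtakes any $(i,1)$, then there is no error.
\item Consider \eqref{eq:hidden}. Suppose that after some inner-layer step, a surviving alternative $i\ge2$ has lost $(i,1)$ and retains a system $a$. If $a$ is never overtaken by an $(i,j)$ with $j\ge2$, and never overtakes a system of another alternative, then there is an error.
\item For fixed $\beta$ and $n_0$, both $e_\cI$ and $e_\cN$ are nondecreasing in $k$ and $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
After an inner-layer step, each survivor $a$ of alternative $i$ satisfies $M_i-C_i\le\bar X_a$. So for each survivor $a'$ of another alternative $i'$,
\begin{equation}\label{eq:key}
M_i-M_{i'}-C_i-D_{ii'}\le\bar X_a-\bar X_{a'}-h_{aa'}.
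\end{equation}
The right side is less than $\mu_a-\mu_{a'}$ unless $a$ overtakes $a'$.

(i) No $(i,1)$ is removed in the inner layer. By \eqref{eq:key}, $M_1-M_i-C_1-D_{1i}<\mu_1^*-\mu_i^*\le0$, so alternative 1 is never removed. If $i\ne1$ is selected, then $M_i\le M_1$, and so $\mu_i^*-\mu_1^*<C_1+D_{1i}\le\delta$.

(ii) The remaining systems of $i$ all have the smallest mean, $-2\delta$. Thus $a$ is never removed in the inner layer, and by \eqref{eq:key}, $i$ is never removed in the outer layer. Selecting 1 would require $M_1\le M_i$ and $C_i+D_{i1}\le\delta$. But then \eqref{eq:key} gives $C_i+D_{i1}>2\delta$.

(iii) Add an alternative with means $K$, or a column of systems with means $-K$, with independent unit-variance noise. As $K\to\infty$, with probability tending to one, the additions are removed in the first iteration and affect nothing else.
\end{proof}

We use three estimates for normal outputs. First, suppose that a difference has variance $\sigma^2$, and let $0<\epsilon\le1/2$. Summing the standard bound $\PP\{|\chi^2_\nu/\nu-1|>\epsilon\}\le2e^{-\nu\epsilon^2/8}$ gives
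\begin{equation}\label{eq:var}
\PP\{|S^2(n)/\sigma^2-1|>\epsilon\text{ for some }n\ge n_1\}=O\big(\epsilon^{-2}e^{-n_1\epsilon^2/8}\big).
\end{equation}
Second, define blocks $B_d=\{n:2^d\le n/\sigma^2<2^{d+1}\}$ for $d\in\mathbb Z$. Let $\xi(n)$ be a standard Gaussian random walk divided by $\sqrt n$. Doob's inequality gives $\EE\max_{B_d}|\xi|\le3$. The maximum of centered jointly normal variables with variances at most $v$ exceeds its mean by $y$ with probability at most $e^{-y^2/(2v)}$ \citep[Theorem 5.8]{BLM}. Hence
\begin{equation}\label{eq:block}
\PP\Big\{\max_{B_d}\xi>3+y\Big\}\le e^{-y^2/2},\qquad y\ge0.
\end{equation}
Third, $q_c(t)\ge c+|\log t|$ for $c\ge2$. So an overtaking at a time $n\in B_d$ with $|S^2(n)/\sigma^2-1|\le\epsilon$ forces the standardized mean of the difference to be at least
\begin{equation}\label{eq:yd}
y_d=\sqrt{(1-\epsilon)(c+|d|\log2-2)}.
\end{equation}

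\section{Proofs for Large Problems}

Write $\theta=1/(1+\gamma)$, so that $\theta+\gamma\theta=1$. Differentiation gives, for $r>0$,
\begin{equation}\label{eq:deriv}
\partial_\gamma\psi=\log(1+\theta r)+(2\theta-1)\frac{\theta r}{1+\theta r},\qquad
\partial_r^2\psi=-\frac1{(1+r)^2}+\frac{(1-\gamma)\theta^2}{(1+\theta r)^2}.
\end{equation}
The first expression is positive and increasing in $\theta\in[1/2,1]$. So for $\lambda>0$, $\Psi$ is increasing and strictly concave, with $\Psi(0)=0$. The second expression is negative for $\gamma>0$. So for $\gamma>0$, $\Psi(\gamma)$ increases strictly with $\lambda$, from $0$ to $2b\gamma\theta$.

Let $\nu=n-1$. An orthogonal change of coordinates turns the first $n$ centered and standardized observations of a system into a standard normal vector $(\xi,U)\in\mathbb R\times\mathbb R^\nu$, where $\xi$ is $\sqrt n$ times their mean. For two independent systems of equal variance, $(\xi',U')$ overtakes $(\xi,U)$ exactly when
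\begin{equation}\label{eq:cone}
\xi'-\xi\ge|U'-U|\sqrt{q_c(\tau)/\nu}.
\end{equation}
In the next two lemmas, $L\to\infty$ is any parameter for which \eqref{eq:regime} holds.

\begin{lemma}\label{lem:upper}
Let $\lambda>0$, $\gamma\in(0,1]$ and $1\le K\le e^L$. Consider $K+1$ independent normal systems with a common variance. The probability that a given one is ever overtaken by any of the others is at most $K^\gamma e^{-L\Psi(\gamma)+o(L)}$, uniformly in the variance. The same bound holds for the probability that it ever overtakes any of the others.
\end{lemma}

\begin{proof}
The second claim follows from the first by changing signs. Condition on the given system. A union of $K$ events, each of conditional probability $p$, then has probability at most $\EE\min\{1,Kp\}\le K^\gamma\,\EE p^\gamma$.

Consider one time $n\le L^2$. By the Cauchy--Schwarz inequality, $\theta(\xi'-\xi)^2\le\xi'^2+\xi^2/\gamma$. Since $q_c\ge c$, \eqref{eq:cone} implies
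\[
\xi'^2+\xi^2/\gamma-(\theta c/\nu)|U'-U|^2\ge0.
\]
Put $\zeta=1-1/c$ and $r=(c-1)/\nu$. The exponential Markov inequality with parameter $\zeta/2$ bounds the conditional probability by
\[
p\le\sqrt c\;e^{\zeta\xi^2/(2\gamma)}(1+\theta r)^{-\nu/2}\exp\Big\{-\frac{\theta r|U|^2}{2(1+\theta r)}\Big\}.
\]
Therefore
\[
\EE p^\gamma\le c\,(1+\theta r)^{-\gamma\nu/2}\Big(1+\frac{\gamma\theta r}{1+\theta r}\Big)^{-\nu/2}
=c\exp\Big\{-\frac\nu2\psi\Big(\gamma,\frac{c-1}\nu\Big)\Big\}.
\]
By concavity of $\psi$ in $r$, this bound is largest at $n=n_0$, where it equals $e^{-L\Psi(\gamma)+o(L)}$. There are at most $L^2$ such times.

For $n>L^2$, fix $\epsilon$. By \eqref{eq:var}, all $K$ sample variances stay within relative error $\epsilon$, except on an event whose probability is smaller than every exponential in $L$. Put $V=(\max_{B_d}(-\xi)-3)_+$ and $V'=(\max_{B_d}\xi'-3)_+$. By \eqref{eq:yd}, an overtaking in $B_d$ implies $V+V'\ge\sqrt2y_d-6$, and hence $V'^2+V^2/\gamma\ge\theta(\sqrt2y_d-6)^2$. By \eqref{eq:block}, $\EE e^{(1-\epsilon)V^2/2}\le1/\epsilon$, and likewise for $V'$. So the conditional probability $p$ of the last event satisfies
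\[
\EE p^\gamma\le\epsilon^{-2}\exp\{-(1-\epsilon)\gamma\theta(\sqrt2y_d-6)^2/2\}.
\]
The sum over $d$ is $\exp\{-(1-\epsilon)^2\gamma\theta c+o(c)\}$. Now $\gamma\theta c/L\to2b\gamma\theta\ge\Psi(\gamma)$, and $\epsilon$ is arbitrary.
\end{proof}

Whether $a$ overtakes $a'$ depends only on their difference. Taking $K=\gamma=1$, we therefore obtain, for \emph{any} jointly normal pair,
\begin{equation}\label{eq:pair}
\PP\{a\text{ ever overtakes }a'\}\le e^{-L\Psi(1)+o(L)}.
\end{equation}

\begin{lemma}\label{lem:lower}
Consider two independent unit-variance normal systems at time $n_0$. Fix $\gamma\in(0,1]$ and $\eta>0$, and put $I_1=\Psi(\gamma)-\gamma\Psi'(\gamma)$ and $I_2=\Psi'(\gamma)$. For large $L$ there is a set $\mathcal A$ of values of $(\xi,U)$ such that $\PP(\mathcal A)\ge e^{-L(I_1+\eta)}$ and, given any value in $\mathcal A$, \eqref{eq:cone} has probability at least $e^{-L(I_2+\eta)}$. If $\lambda=0$, one can also arrange that $\PP(\mathcal A)\ge1-\eta$.
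\end{lemma}

\begin{proof}
Let $\lambda>0$. Put $r=2b/\lambda$, which is zero if $\lambda=\infty$, and for a small $\epsilon>0$ put
\[
v=\frac{1+\theta r}{1+r},\qquad w=\frac{2+r}{(1+r)(1+\theta r)},\qquad\Delta=(1+\epsilon)\sqrt{2bwL}.
\]
Under $\QQ_1$, let $\xi\sim N(-\gamma\theta\Delta,1)$ and $U\sim N(0,vI)$ be independent. The set
\[
\mathcal A=\{\xi\le-\gamma\theta\Delta+L^{1/4},\ \big||U|^2/\nu-v\big|\le\nu^{-1/4}\}
\]
has $\QQ_1(\mathcal A)\to1$. Given $(\xi,U)\in\mathcal A$, let $\xi'$ and $U'$ be independent under $\QQ_2$, with
\[
\xi'\sim N(\theta\Delta,1),\qquad U'\sim N\Big(\frac{\theta r}{1+\theta r}U,\ \frac1{1+\theta r}I\Big).
\]
With $\QQ_2$-probability tending to one, uniformly on $\mathcal A$, we have $\xi'-\xi\ge\Delta-2L^{1/4}$ and $S^2=|U'-U|^2/\nu=w+o(1)$. Then $q_c(\tau)=(2b+o(1))L$, because $n_0\to\infty$ and $\log n_0=o(L)$. So \eqref{eq:cone} holds.

Divide the relative entropies of $\QQ_1$ and $\QQ_2$ with respect to the standard normal law by $L$. Up to $O(\epsilon)+o(1)$, the results are
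\[
bw\gamma^2\theta^2+\frac\lambda2(v-1-\log v)\quad\text{and}\quad
bw\theta^2+\frac\lambda2\Big[\frac{\theta^2r^2v}{(1+\theta r)^2}-\frac{\theta r}{1+\theta r}+\log(1+\theta r)\Big].
\]
The terms containing $\lambda$ are absent when $\lambda=\infty$. Substituting $v$ and $w$ and using \eqref{eq:deriv} shows that these expressions equal $I_1$ and $I_2$. Both claims now follow from the inequality $\QQ(F)\log(1/\PP(F))\le\mathrm{KL}(\QQ\|\PP)+\log2$.

Let $\lambda=0$, so that $\nu=o(L)$ and $I_1=I_2=0$. Take $\mathcal A=\{|\xi|\le K,\ |U|^2\le K\nu\}$ with a large constant $K$. Suppose that
\[
\nu/(2\sqrt L)\le|U'-U|\le\nu/\sqrt L\qquad\text{and}\qquad\xi'-\xi\ge\sqrt{3b\nu}.
\]
Then $L\le\tau\le8L$, so $q_c(\tau)=(2b+o(1))L$ and \eqref{eq:cone} holds. The shell for $U'$ has volume at least $(\nu/L)^{\nu/2}$, and the normal density on it is $e^{-O(\nu)}$. The conditional probability is thus at least $\exp\{-\frac\nu2\log(L/\nu)-O(\nu)\}=e^{-o(L)}$.
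\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
\textit{Validity.} By Lemmas \ref{lem:path}(i) and \ref{lem:upper}, $e_\cI\le(km^\gamma+k^\gamma)e^{-L\Psi(\gamma)+o(L)}$. If $\omega_\cI>1$, this tends to zero for the maximizing $\gamma$. By \eqref{eq:pair}, $e_\cN\le km\,e^{-L\Psi(1)+o(L)}$, which tends to zero if $\omega_\cN>1$.

\textit{Failure in $\cI$ when $\lambda>0$.} Let $\omega=\omega_\cI<1$, with maximizer $\gamma\in(0,1]$. Optimality gives $\Psi'(\gamma)\ge\omega(1-x)$, with equality if $\gamma<1$. In either case,
\[
I_1\le\omega x,\qquad I_1+I_2=\omega.
\]
Strict concavity gives $\omega\le\Psi(\gamma)/\gamma<\Psi'(0)$. Choose $u$ with $\omega<u<\min\{1,\Psi'(0)\}$. By Lemma \ref{lem:path}(iii), we may replace $(k,m)$ by $(k',m')=(\lfloor k^u\rfloor,\lfloor m^u\rfloor)$, keeping $L$, $\beta$ and $n_0$.

Call an alternative $i\ge2$ \emph{damaged} if some $(i,j)$ with $j\ge3$ overtakes $(i,1)$ at time $n_0$. These events are independent over $i$. By Lemma \ref{lem:lower}, each has probability at least
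\[
\tfrac12e^{-L(I_1+\eta)}\min\{1,(m'-2)e^{-L(I_2+\eta)}\}.
\]
For small $\eta$, this bound times $k'-1$ tends to infinity, because $I_1<ux$ and $I_1+I_2<u$. So a damaged alternative exists with probability tending to one. Let $i$ be the first one, and let $a=(i,2)$.

The choice of $i$ does not use the second column, whose centered outputs are exchangeable. Hence the probability that $a$ ever overtakes or is overtaken by any system is at most the same probability for a fixed system. By Lemma \ref{lem:upper}, this is at most $2e^{L(u\gamma'-\Psi(\gamma'))+o(L)}$ for every $\gamma'\in(0,1]$. It tends to zero for small $\gamma'$, since $u<\Psi'(0)$.

Now use configuration \eqref{eq:hidden}. Suppose that $i$ exists and $a$ takes part in no overtaking. For all small $\delta$, the first inner-layer step removes $(i,1)$ and keeps $a$, so Lemma \ref{lem:path}(ii) gives an error. Fatou's lemma, applied as $\delta\downarrow0$, yields $e_\cI\to1$.

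\textit{Failure in $\cN$ when $\lambda>0$.} Choose $u$ with $\Psi(1)<u<\min\{1,\Psi'(0),\Psi(1)/x\}$, and reduce to $(k',m')$ as before. Use independent systems, with variance $\epsilon^2$ in the first column and variance 2 elsewhere. At $\epsilon=0$, the $(k'-1)(m'-2)$ first-stage overtakings that cause damage are independent. Each involves a difference of variance 2, so Lemma \ref{lem:lower} with $\gamma=1$ gives it probability at least $e^{-L\Psi(1)-o(L)}$. Thus a damaged alternative exists with probability tending to one. By continuity, this remains true for a small enough $\epsilon=\epsilon(L)>0$.

Define $a$ as before. Overtakings between $a$ and the systems of variance 2 are again excluded by Lemma \ref{lem:upper}. By \eqref{eq:pair}, those between $a$ and the first column have probability at most $2k'e^{-L\Psi(1)+o(L)}\to0$. The rest of the argument is unchanged.

\textit{Failure when $\lambda=0$.} It suffices to treat $\cI$. Under $\PP_*$, let the first column have means $2\delta$ and all other systems have mean zero. Obtain $\PP_i$ by changing $\mu_{i1}$ to zero, so that only alternative $i$ is acceptable. Couple the two laws so that all other systems agree, and the first $n_0$ observations of $(i,1)$ agree with probability tending to one as $\delta\downarrow0$. If these observations agree and $(i,1)$ is removed at time $n_0$, the two runs make the same selection.

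By Lemma \ref{lem:lower}, the limit as $\delta\downarrow0$ of the probability that $(i,1)$ is not removed at $n_0$ is at most $\eta+(1-e^{-\eta L})^{m-1}$. Some $i$ has $\PP_*\{i^*=i\}\le1/k$. Therefore
\[
1-e_\cI\le1/k+\eta+(1-e^{-\eta L})^{m-1}.
\]
Let $L\to\infty$ with $\eta<1-x$, and then let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rules}]
For $\lambda=\infty$,
\[
\frac b{\omega_\cI}=\min_{0<\gamma\le1}\frac12\Big[1+\frac x\gamma+(1-x)\gamma\Big]=b^*,
\]
which gives (i). As $\lambda$ runs from $0$ to $\infty$, $\omega_\cI$ increases strictly and continuously from $0$ to $b/b^*$. The quantity $\max\{x,1-x\}-b^*$ has the sign of $(\sqrt2-1)^2-\varrho$, which gives (ii). Finally, $b^*<1$ if $\varrho<1$ and $b^*=1$ otherwise, which gives (iii).
\end{proof}

\section{Proofs for High Confidence}

\subsection{Proof of Theorem \ref{thm:point}}

\begin{proof}
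(i) Let $2\eta>0$ be smaller than every nonzero difference between system means. By Chernoff's bound, outside an event whose probability is exponentially small in $n_0$, we have $|\bar X_a(n)-\mu_a|\le\eta$ for all $a$ and all $n\ge n_0$. The event that some $S_{aa'}(n_0)$ vanishes is also exponentially unlikely, and we exclude it.

In each inner-layer step, the system with the largest sample mean survives, and it has the largest true mean among the survivors of its alternative. By induction, every surviving alternative keeps a worst system, and $|M_i-\mu_i^*|\le\eta$. In each outer-layer step, the alternative with the smallest $M_i$ survives, and by induction it is a best alternative. So there is no error, and $\PP\{\text{error}\}=o(\alpha^p)$ for all $p$. Since $c/n_0\to0$, all $h_{aa'}(n_0)$ tend to zero in probability, which proves the claim about stopping.

(ii) Put $L=\log(1/\alpha)$, and pass to a sequence along which $n_0/L\to\lambda<\infty$. Then \eqref{eq:regime} holds with $b=1$, and $\Psi(1)=\frac\lambda2\log(1+2/\lambda)<1$. Let $\PP_A$ be the instance of $\cI$ with means \eqref{eq:hidden}. Let $\PP_B$ differ from it only in having $\mu_{21}=-2\delta$. The only acceptable alternative is 1 under $\PP_A$ and 2 under $\PP_B$.

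Let $F$ be the event that $(2,2)$ leads $(2,1)$ at time $n_0$. Given first-stage data in $F$, system $(2,1)$ is never sampled again, so the selection has the same law in both instances. Thus, for the laws of the first-stage data,
\[
\PP_A\{\text{error}\}+\PP_B\{\text{error}\}\ge\int_F\min\{d\PP_A,d\PP_B\}.
\]
Let $\PP_0$ differ from both instances only in having $\mu_{21}=\mu_{22}=0$. Lemma \ref{lem:lower} with $\gamma=1$ gives $\PP_0(F)\ge e^{-L\Psi(1)-o(L)}$. Outside an event of $\PP_0$-probability at most $4e^{-2L}$, both $|\bar X_{21}(n_0)|$ and $|\bar X_{22}(n_0)|$ are at most $2\sqrt{L/n_0}$. Both likelihood ratios with respect to $\PP_0$ are then at least $\exp\{-8\delta\sqrt{n_0L}-4\delta^2n_0\}$. So the two error probabilities sum to at least
\[
\alpha^{\Psi(1)+8\delta\sqrt\lambda+4\delta^2\lambda+o(1)}.
\]
The limiting exponent is below one for a small fixed $\delta$, and it is zero if $\lambda=0$. One of the two instances carries at least half of the sum infinitely often.
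\end{proof}

\subsection{Proofs of Theorem \ref{thm:uniform}, Corollary \ref{cor:uniform} and Proposition \ref{prop:repair}}

Let $Y_1,Y_2,\ldots$ be independent and standard normal under $\PP$, with $t$ statistics $T_n=\sqrt n\,\bar Y(n)/S(n)$. Fix $\rho>0$ and put $t_n=\rho n$. Under $\QQ$, add a common mean $y\sqrt\rho$, where $y\sim N(0,1)$. The direction $o$ of an $N(0,\Sigma)$ vector in $\mathbb R^n$ has density $(\det\Sigma)^{-1/2}(o^\top\Sigma^{-1}o)^{-n/2}$ with respect to the uniform law. Taking $\Sigma=I+\rho\mathbf1\mathbf1^\top$, we find that the likelihood ratio $\Lambda_n$ of the direction of $(Y_1,\ldots,Y_n)$ satisfies
\begin{equation}\label{eq:LR}
2\log\Lambda_n=-\log(1+t_n)+n\log\Big(1+\frac{t_nT_n^2}{(n-1)(1+t_n)+T_n^2}\Big).
\end{equation}
The directions generate a filtration, in which $\Lambda_n$ is a $\PP$-martingale with mean one. Moreover, $\Lambda_n$ is increasing in $T_n^2$.

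\begin{lemma}\label{lem:sharp}
Let $p(\sigma)$ be the probability that $a$ ever overtakes $a'$ when their difference is normal with variance $\sigma^2$. Suppose that $c\to\infty$ and $c^2/(4n_0)\to\kappa<\infty$. If $n_0/(c\sigma^2)\to s\in[0,\infty)$, then $p(\sigma)/\beta\to J_\kappa(s)$. Moreover, $\sup_\sigma p(\sigma)/\beta\to R(\kappa)$.
\end{lemma}

\begin{proof}
Overtaking at time $n$ means $T_n\ge\sqrt{q_c(\tau(n))}$. Take $\epsilon=c^{-1/4}$ and $n_1=n_0$ in \eqref{eq:var}. Since $c^2=O(n_0)$, the exceptional event has probability $o(\beta)$. Outside it, for all $n\ge n_0$,
\[
q_{c-4\epsilon}(e^{2\epsilon}n/\sigma^2)\le q_c(\tau(n))\le q_{c+4\epsilon}(e^{-2\epsilon}n/\sigma^2).
\]
These changes of $c$ and $\sigma$ do not affect the limits in the statement. So it suffices to prove the first claim with $\tau(n)$ replaced by a deterministic $t_n=\rho n$, where $\rho n_0/c\to s$.

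Times with $t_n<1$ are negligible. Indeed, $q_c(t)\ge c+c/t$, so \eqref{eq:block}, summed over dyadic blocks, bounds their contribution by $e^{-c+o(c)}+o(\beta)=o(\beta)$. Let $N$ be the first $n\ge\max\{n_0,1/\rho\}$ with $T_n\ge\sqrt{q_c(t_n)}$. It is a stopping time of the filtration above. Since $\beta=\frac12e^{-c/2}$,
\begin{equation}\label{eq:change}
\PP\{N<\infty\}/\beta=2\,\EE_\QQ\big[e^{c/2}/\Lambda_N;\ N<\infty\big].
\end{equation}
Put $\ell_n=c+\log(1+t_n)$. Since $\rho\to0$, we have $1\le t_n\le n$, and so $\ell_n^2/n=O(1)$ uniformly over the possible values of $N$. When $T_n^2=q_c(t_n)$, the fraction in \eqref{eq:LR} equals $\ell_n/(n-1+\ell_n/t_n)$. Expanding the logarithm gives, uniformly,
\begin{equation}\label{eq:expand}
2\log\Lambda_n=c-\frac{\ell_n^2}{2n}-\frac{\ell_n^2}{nt_n}+o(1).
\end{equation}
By monotonicity in $T_n^2$, the integrand in \eqref{eq:change} is bounded by a constant. It remains to find its limit in probability for fixed $y$.

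If $y<0$, crossing is no more likely than under $\PP$, so the limit is zero. Let $y>0$, and write $T_n=(y\sqrt{t_n}+\xi(n))/S(n)$. For fixed $K$, the range $1\le t_n\le Kc$ consists of $O(\log c)$ blocks. By \eqref{eq:var} and \eqref{eq:block}, $T_n=y\sqrt{t_n}+o_P(\sqrt c)$ uniformly for $n\ge n_0$ in this range. Also, $q_c(t)\ge c$ for all $t$, and $q_c(t)\sim c$ when $t$ is of order $c$.

If $sy^2>1$, it follows that $N=n_0$ with probability tending to one. Then $2\log\Lambda_N=(sy^2+o_P(1))c$, and the limit is zero.

If $sy^2<1$, it follows that $t_N/c\to1/y^2$ in probability, and that $N$ exceeds its smallest possible value with probability tending to one. The overshoot is negligible. To see this, consider $n$ between $c/(2\rho y^2)$ and $2c/(\rho y^2)$. Uniformly in this range, the centered observations are $O_P(\sqrt{\log n})$, $T_n=O_P(\sqrt c)$, and $c^2=O(n)$. One step therefore changes $T_n^2$ by $O_P(\sqrt{c\log n/n})=o_P(1)$, and it changes $q_c(t_n)$ by $O(1/n)$. So $T_N^2=q_c(t_N)+o_P(1)$. The derivative of \eqref{eq:LR} in $T_n^2$ is at most 2, so \eqref{eq:expand} holds at $N$ in probability. Since $\ell_N^2/(4N)\to\kappa sy^2$ and $t_N\to\infty$, the limit is $e^{\kappa sy^2}$. Bounded convergence in \eqref{eq:change} proves the first claim.

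For the second claim, note that $q_c'(t)=[t-c-\log(1+t)]/t^2>0$ for $t\ge2c$ and large $c$. Let $\sigma_0^2=n_0/(3c)$ and $\sigma<\sigma_0$. Rescaling the observations to variance $\sigma_0^2$ leaves $T_n$ unchanged and decreases $\tau(n)$. Outside the exceptional event of \eqref{eq:var}, it keeps $\tau(n)\ge2c$. Hence $p(\sigma)\le p(\sigma_0)+o(\beta)$ uniformly. The supremum may thus be restricted to $n_0/(c\sigma^2)\le3$, and the first claim, applied along subsequences, gives $\limsup\sup_\sigma p(\sigma)/\beta\le R(\kappa)$. The first claim also gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Let $\kappa<\infty$. Lemma \ref{lem:path}(i) involves $km-1$ ordered pairs, so $e_\cN\le(km-1)\sup_\sigma p(\sigma)$. Lemma \ref{lem:sharp} gives the upper bounds.

For the lower bound, fix $s>0$ and use independent systems of variance $\sigma^2/2$, where $\sigma^2=n_0/(cs)$. Two distinct ordered pairs of systems have standardized differences $\xi(n)$ and $\xi'(n')$ with covariance at most $1/2$. Their sum has variance at most 3, and its maximum over $B_d\times B_{d'}$ has mean at most 6. Apply \eqref{eq:var} and \eqref{eq:yd} with $\epsilon=c^{-1/4}$. The probability that an overtaking occurs in both pairs is then at most
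\[
o(\beta)+\sum_{d,d'}\exp\{-(y_d+y_{d'}-6)^2/6\}=o(\beta)+e^{-2c/3+o(c)}=o(\beta).
\]
For $i,j\ge2$, let $F_{ij}$ be the event that $(i,j)$ overtakes $(i,1)$ at some time and no other ordered pair ever has an overtaking. These events are disjoint, and each has probability $(J_\kappa(s)+o(1))\beta$.

Use configuration \eqref{eq:hidden}, and fix an outcome in $F_{ij}$. For small $\delta$, no system leads another before the first overtaking. By \eqref{eq:key}, nothing is removed before then, and for small $\delta$ the procedure does not stop. At the first overtaking, $(i,1)$ is removed and $(i,j)$ is kept. Lemma \ref{lem:path}(ii) with $a=(i,j)$ gives an error. By Fatou's lemma, $e_\cN\ge\sum_{i,j\ge2}\PP(F_{ij})$. Now take the supremum over $s$.

Let $\kappa=\infty$. By Lemma \ref{lem:path}(iii), we may take $k=m=2$. Use the two sets of means from the proof of Theorem \ref{thm:point}(ii), with independent systems of any common variance $\sigma^2/2$. Suppose that the first lead within alternative 2 occurs by time $n$ and belongs to $(2,2)$. Then $(2,1)$ is sampled at most $n$ times. As $\delta\downarrow0$, the two instances can be coupled so that all other systems agree, and the first $n$ observations of $(2,1)$ agree with probability tending to one. On these events the two selections agree, so at least one is an error.

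Let $\delta\downarrow0$ and then $n\to\infty$. By symmetry between the two systems, the probability of the first-lead event tends to at least $p(\sigma)/2$. Hence $e_\cN\ge\frac14\sup_\sigma p(\sigma)$. Since $p(\sigma)$ is nonincreasing in $n_0$, Lemma \ref{lem:sharp} gives $\liminf e_\cN/\beta\ge R(\kappa')/4$ for every finite $\kappa'>0$. So $e_\cN/\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
Under either rule, $\log(1/\beta)\sim\log(1/\alpha)$. For the multiplicative rule, sufficiency follows from $R(0)=1$. If the condition on $n_0$ fails, then some sequence of levels has $\kappa\in(0,\infty]$. Since $R(\kappa)>1$, we have $(k-1)(m-1)R(\kappa)>km-1$ for large $k$ and $m$. For the additive rule, pass to a sequence along which $\kappa$ exists, and use $R(\kappa)\ge1$ together with $(k-1)(m-1)-(k+m-2)=(k-2)(m-2)-1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
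Take $\rho=1$ in \eqref{eq:LR}. An overtaking with half-width $\tilde h$ at time $n$ implies $\Lambda_n\ge1/\beta$. By the maximal inequality for nonnegative martingales, this ever happens with probability at most $\beta$. The proof of Lemma \ref{lem:path}(i) does not use the form of $h$, and $\tilde h(n)\to0$ almost surely. So the procedure stops, and its error probability is at most $(km-1)\beta=\alpha$.
\end{proof}

\end{document}
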